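\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{xcolor}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dff}{d_{\mathrm{ff}}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\xref}[2]{\textcolor{red}{#1~\ref{#2}}}

\begin{document}

\title{Linear Regions of Hard-Routing Transformers:\\ A Nearest-Point Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To simplify the counting of linear regions in transformers, we give a short, self-contained proof of the main theorem of Su and Liu. It states that conditioned zero-temperature transformers with sequence length $N$, $H$ heads, embedding dimension $d$, and depth $L$ have a maximum of $\Theta(N^{\min\{H,d-1\}L})$ linear regions. The original upper bound relies on Weibel's theorem on Minkowski sums of polytopes. We replace that theorem by an encoding of each joint routing cell by a nearest point, which at most $d-1$ heads determine. The encoding is justified by a single affine dependence. For the lower bound, each attention layer subtracts one digit from each active coordinate, so the network is locally a translation and no folding is needed. The proof gives explicit constants and removes two hypotheses: cellwise noncollapse from the upper bound, and the minimum feed-forward width from the lower bound.
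\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{elf-attention} \cite{vaswani2017attention} becomes a selection rule at zero temperature: each head returns the value attached to its best-scoring key. If the keys and values are held fixed, a stack of such layers, with residual connections and ReLU Feed-Forward Networks (FFNs), is a piecewise affine function of the query token. Its complexity can then be measured by counting linear regions, as is customary for ReLU and maxout networks \cite{montufar2014number,serra2018bounding}.

Su and Liu \cite{su2026geometric} determined the order of this count. For fixed embedding dimension $d\geq2$, number of heads $H$, depth $L$, and FFN width $\dff$, and under hypotheses recalled below, the largest number of regions grows with the sequence length $N$ as
\begin{equation*}
    \Theta(N^{\rho L}),\qquad \rho:=\min\{H,d-1\}.
\end{equation*}
Their upper bound converts Multi-Head Self-Attention (MHSA) into a Minkowski sum of Newton polytopes and invokes a face-counting theorem of Weibel \cite{weibel2012maximal}. Their lower bound folds many small boxes onto one invariant domain. We ask: \textbf{\textit{Can the exponent $\rho L$ be obtained directly from the definition of the network, using only elementary convexity?}}

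A direct argument has three obstacles to overcome:
\begin{itemize}
    \item \textbf{Saturation in the Number of Heads:} For $H\geq d$, listing all tuples of winners gives $N^H$ cells per layer, and cutting along all score ties gives $\mathcal O(N^{2(d-1)})$. Both are too large. \textbf{\textit{Why do $d-1$ winners suffice to identify a cell?}}
    \item \textbf{Degenerate Parameters:} Keys need not be in general position, and an FFN can send an open set into a tie hyperplane of the next layer. \textbf{\textit{Can one count cover all such cases?}}
    \item \textbf{Multiplication across Depth:} A lower bound must realize many routing histories and place them in different regions. \textbf{\textit{Can both be checked at a single point per history?}}
\end{itemize}

The paper answers these questions in order:
\begin{itemize}
    \item \textbf{Nearest-Point Encoding:} We slice the routing cones by a hyperplane and shrink them to compact sets. The point of a joint cell nearest to the origin is then determined by $\rho$ heads, and it determines the winners of all the others. This gives at most $2\binom H\rho N^\rho$ joint cells (\xref{Section}{sec:structure}).
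    \item \textbf{An Unconditional Upper Bound:} The encoding uses only convexity and disjointness, so it also applies to ties. Induction on depth gives $\mathcal O(N^{\rho L})$ for every choice of parameters (\xref{Section}{subsec:upper}).
    \item \textbf{An Attention-Only Lower Bound:} We encode a routing history in the digits of one input. Near that input the network subtracts those digits, which exhibits $N^{\rho L}$ different translations (\xref{Section}{subsec:lower}).
\end{itemize}
The proofs invoke no result of \cite{su2026geometric} or of any other work cited below.

\section{Related Work}

\subsection{Linear Regions of Neural Networks and Transformers}
Mont\'ufar et al.\ \cite{montufar2014number} and Telgarsky \cite{telgarsky2016benefits} used repeated folding to produce exponentially many regions in deep networks. Upper bounds are usually obtained by refining a partition one layer at a time \cite{serra2018bounding}, a scheme that both \cite{su2026geometric} and this paper follow. For transformers, Gu et al.\ \cite{gu2026expressive} obtain many regions by simulating maxout networks, and Yang et al.\ \cite{yang2026tight} prove nearly matching bounds on a different quantity, the VC dimension under hard attention. The only earlier proof of the $\Theta(N^{\rho L})$ theorem that we know is that of Su and Liu \cite{su2026geometric}.

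Our lower bound keeps two of their ideas: keys placed on a parabola, and one coordinate reserved as an anchor. Reading and subtracting digits layer by layer is the bit-extraction technique familiar from VC-dimension lower bounds \cite{bartlett1998almost}. Here it takes the place of the boxes, the invariant domain, and the FFN expansion.

\subsection{Minkowski Sums and Intersections of Convex Sets}
For a sum of $H\geq d$ polytopes in $\R^d$ with $N$ vertices each, Gritzmann and Sturmfels \cite{gritzmann1993minkowski} obtained a vertex bound of order $H^{d-1}N^{2(d-1)}$. Weibel \cite{weibel2012maximal} improved it to $\binom H{d-1}N^{d-1}$. He works with full-dimensional summands in general orientations and marks the cells of a spherical complex by ``western-most corners,'' defined recursively along a chain of generic subspaces. His principle that an extreme point of a cell is already visible in $d-1$ summands is the closest antecedent of our encoding. Mont\'ufar, Ren, and Zhang \cite{montufar2022sharp} found the exact maximum for summands of arbitrary dimensions, using a Zaslavsky-type formula and the upper bound theorem of Adiprasito and Sanyal \cite{adiprasito2016relative}.

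Our tools come from Helly-type geometry. It is classical that a unique optimum over an intersection of convex sets in $\R^m$ is determined by few of the sets \cite{amenta1994helly}. In particular, $m$ sets determine the lexicographic minimum, and Matou\v{s}ek \cite[Section~8.1]{matousek2002lectures} combines this with a counting argument to prove the fractional Helly theorem of Katchalski and Liu. \xref{Lemma}{lem:nearest} is the nearest-point form of that fact, and we prove it by Radon's argument \cite{radon1921mengen}. Replacing convex sets by hulls of finitely many witnesses is also standard in this area.

Sharp counts of intersecting subfamilies are due to Kalai \cite{kalai1984intersection} and Eckhoff \cite{eckhoff1985upper}, and in the colored setting to Bulavka, Goodarzi, and Tancer \cite[Theorem~10]{bulavka2020optimal}. The last result, proved by collapsibility and exterior algebra, would also yield our cone count after slicing. We therefore claim no new extremal inequality. Our contribution is to show that the transformer theorem needs \textbf{only the elementary counting argument}, which we give in full.

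\section{Preliminaries and Hard-Routing Formulation}
\label{sec:preliminaries}

This section fixes the quantity to be counted and the model. Throughout, $d=d_{\mathrm{model}}\geq2$ and $N,H,L,\dff\geq1$. We write $[n]=\{1,\dots,n\}$, treat vectors as rows, and denote the standard basis of $\R^d$ by $e_1,\dots,e_d$. \xref{Appendix}{app:notation} collects the remaining notation.

\subsection{Linear Regions}

\begin{definition}[Linear Region]
A \textit{linear region} of a map $\Phi:\R^d\to\R^d$ is an inclusion-maximal nonempty connected open set on which $\Phi$ is affine. The number of linear regions is $\mathcal N(\Phi)$.
\end{definition}

The following two tests do not require $\Phi$ to be continuous.

\begin{lemma}[Two Counting Tests]
\label{lem:tests}
Let $\Phi:\R^d\to\R^d$ be any map.
\begin{itemize}
    \item[(a)] If $\Phi$ is affine on each of $M$ open convex sets whose union is dense, then $\mathcal N(\Phi)\leq M$.
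    \item[(b)] If each of $M$ distinct affine maps agrees with $\Phi$ on some nonempty open set, then $\mathcal N(\Phi)\geq M$.
\end{itemize}
\end{lemma}
\begin{proof}
See \xref{Appendix}{app:tests}.
\end{proof}

\subsection{Conditioned Transformers at Zero Temperature}

In the conditioned single-query setting, the keys and values are fixed and one token varies. Head $h$ of a block has a query matrix $W_Q^{(h)}$, keys $k_{h,j}$ and values $v_{h,j}$ for $j\in[N]$, and its part $W_O^{(h)}$ of the output projection. At $z\in\R^d$, its \textit{scores} and its \textit{winner set} are
\begin{equation*}
    s_{h,j}(z):=\langle zW_Q^{(h)},k_{h,j}\rangle,\qquad
    J_h(z):=\operatorname*{arg\,max}_{j\in[N]}s_{h,j}(z)\subseteq[N].
\end{equation*}
Each score is linear in $z$. As the temperature tends to zero, softmax tends to the uniform distribution on $J_h(z)$.

\begin{definition}[Hard-Routing Transformer]
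\label{def:model}
A \textit{block} is a map $\mathcal B:\R^d\to\R^d$ given by
\begin{equation*}
    u=z+\sum_{h=1}^H\frac1{|J_h(z)|}\sum_{j\in J_h(z)}v_{h,j}W_O^{(h)},\qquad
    \mathcal B(z)=u+\relu(uW_1+b_1)W_2+b_2,
\end{equation*}
where $W_1\in\R^{d\times\dff}$ and $W_2\in\R^{\dff\times d}$. The class $\mathcal T(L,H,d,\dff)$ consists of the compositions $\Phi=\mathcal B_L\circ\dots\circ\mathcal B_1$, each block having its own parameters.
\end{definition}

This is the fixed-value, normalization-free model in which the region bounds of \cite{su2026geometric} are proved. That paper also imposes the next condition, which we need only for comparing statements.

\begin{definition}[Cellwise Noncollapse]
A network is \textit{noncollapsing} \cite[Assumption~V.6]{su2026geometric} if no nonzero affine functional defining a score tie or a ReLU boundary pulls back to zero on a full-dimensional affine cell of the preceding layers.
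\end{definition}

\section{The Convex Structure of Multi-Head Routing}
\label{sec:structure}

This section counts the routing cells of one layer. By a \textit{convex cone} we mean a convex set closed under multiplication by positive scalars. It may have any dimension and need not be open or closed. For a head $h$ and a nonempty $J\subseteq[N]$, the set
\begin{equation}
\label{eq:cone}
    C_{h,J}:=\{z\in\R^d:J_h(z)=J\}
\end{equation}
is described by the equalities $s_{h,i}=s_{h,j}$ for $i,j\in J$ and the strict inequalities $s_{h,i}<s_{h,j}$ for $i\notin J$, $j\in J$. Hence these sets are convex cones, and those of one head are pairwise disjoint. The count uses no other property.

\begin{theorem}[Cone Counting Theorem]
\label{thm:cones}
Let each of $\mathcal C_1,\dots,\mathcal C_H$ be a family of at most $N$ pairwise disjoint convex cones in $\R^d$. The number of tuples $(C_1,\dots,C_H)\in\mathcal C_1\times\dots\times\mathcal C_H$ whose members share a nonzero vector is at most
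\begin{equation*}
    R:=2\binom H\rho N^\rho,\qquad \rho=\min\{H,d-1\}.
\end{equation*}
\end{theorem}
\begin{proof}
See \xref{Appendix}{app:cones}.
\end{proof}

\begin{remark}[Mechanism of the Encoding]
The exponent $d-1$ is the dimension of an affine slice, and the factor $2$ appears because one slice is only guaranteed to meet half of the joint cells. To make nearest points exist, we shrink the sliced cones to compact subsets. Taking closures would create common boundary points, at which the winners are ambiguous. Shrinking preserves disjointness, and this is why general position is never needed.
\end{remark}

\begin{remark}[Newton Polytopes]
The theorem also recovers the vertex bounds of \cite[Theorem~V.2]{su2026geometric}, although we do not use them. Let $P_1,\dots,P_H\subset\R^d$ have at most $N$ vertices each. For each vertex of $P_h$, put into $\mathcal C_h$ the cone of directions maximized over $P_h$ at that vertex alone. A vertex of $P_1+\dots+P_H$ is the unique maximizer of some nonzero direction, so it is the sum of the unique maximizers of that direction over the summands. The sum therefore has at most $R$ vertices. Finally, $R=2N^H$ for $H<d$, and $R\leq2(HN)^{d-1}$ for $H\geq d$.
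\end{remark}

\section{Expressive Power via Elementary Counting}
\label{sec:power}

We now pass from one layer to the whole network. Both bounds treat the regimes $H<d$ and $H\geq d$ together.

\subsection{Bounding the Number of Linear Regions}
\label{subsec:upper}

On a convex cell where the earlier blocks are affine, the next attention layer creates at most $R$ pieces. Each ReLU unit then cuts each piece at most in two.

\begin{theorem}[Unconditional Upper Bound]
\label{thm:upper}
Every $\Phi\in\mathcal T(L,H,d,\dff)$ satisfies
\begin{equation*}
    \mathcal N(\Phi)\leq\left(2^{\dff+1}\binom H\rho\right)^{L}N^{\rho L}.
\end{equation*}
\end{theorem}
\begin{proof}
See \xref{Appendix}{app:upper}.
\end{proof}

\begin{remark}[Scope of the Upper Bound]
The same proof allows affine maps, such as normalizations with frozen statistics, before or after any sublayer. It also allows any tie rule that depends only on the winner set.
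\end{remark}

\subsection{Attaining the Bound by Digit Subtraction}
\label{subsec:lower}

The query $(t,1)$ gives the key $(2j,-j^2)$ the score $t^2-(t-j)^2$. A head with these keys therefore rounds $t$ to the nearest $j\in[N]$. After scaling, it can read the leading digit of a coordinate and subtract that digit through the residual connection.

\begin{theorem}[Attention-Only Lower Bound]
\label{thm:lower}
Suppose that at least $\rho$ heads per block have query--key dimension at least two. Then there is a noncollapsing $\Phi\in\mathcal T(L,H,d,\dff)$, with all FFN parameters zero, such that $\mathcal N(\Phi)\geq N^{\rho L}$.
\end{theorem}
\begin{proof}
See \xref{Appendix}{app:lower}.
\end{proof}

\begin{example}[Two Keys and Two Blocks]
For $d=N=L=2$ and $H=1$, the construction uses base $5$ and the four inputs $(j_1/5+j_2/25,\,1)$ with $j_1,j_2\in\{1,2\}$. At $(7/25,1)$, the first block rounds $7/5$ to $1$ and subtracts $1/5$. The second reads the digit $2$ and subtracts $2/25$. Near this input the network is $x\mapsto x-(7/25,0)$, and the other three inputs give three other translations.
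\end{example}

Together, the two theorems give the main result.

\begin{corollary}[Tight Growth in Sequence Length]
\label{cor:main}
Fix $d,H,L,\dff$, and suppose that at least $\min\{H,d-1\}$ heads per block have query--key dimension at least two. Let $\mathcal N_{\max}(N)$ be the maximum of $\mathcal N(\Phi)$, either over all of $\mathcal T(L,H,d,\dff)$ or over its noncollapsing members. In both cases, as $N\to\infty$,
\begin{equation*}
    \mathcal N_{\max}(N)=
    \begin{cases}
        \Theta(N^{HL}), & H<d,\\
        \Theta(N^{(d-1)L}), & H\geq d.
    \end{cases}
\end{equation*}
\end{corollary}

\begin{remark}[Comparison with the Original Statements]
\xref{Theorem}{thm:upper}, \xref{Theorem}{thm:lower}, and \xref{Corollary}{cor:main} imply Theorem~V.7, Theorem~V.9, and Corollary~V.11 of \cite{su2026geometric}, respectively. There the upper bound assumes noncollapse and the lower bound assumes $\dff\geq2\rho$. Neither is assumed here. \xref{Table}{tab:comparison} compares the two proofs step by step.
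\end{remark}

\section{Conclusion}

The $\Theta(N^{\min\{H,d-1\}L})$ theorem of Su and Liu follows from two elementary facts. A nearest point in a $(d-1)$-dimensional slice is determined by $d-1$ convex constraints, and one attention head can subtract one digit. These facts suffice without polytope theory, a noncollapse hypothesis, or a folding FFN. We have not optimized the factor that is independent of $N$, and its true dependence on $H$ and $\dff$ is not settled here.

\begin{thebibliography}{99}

\bibitem{vaswani2017attention}
A.~Vaswani, N.~Shazeer, N.~Parmar, J.~Uszkoreit, L.~Jones, A.~N. Gomez, {\L}.~Kaiser, and I.~Polosukhin, ``Attention is all you need,'' in \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem{montufar2014number}
G.~Mont\'ufar, R.~Pascanu, K.~Cho, and Y.~Bengio, ``On the number of linear regions of deep neural networks,'' in \emph{Advances in Neural Information Processing Systems}, 2014.

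\bibitem{serra2018bounding}
T.~Serra, C.~Tjandraatmadja, and S.~Ramalingam, ``Bounding and counting linear regions of deep neural networks,'' in \emph{International Conference on Machine Learning}, 2018.

\bibitem{su2026geometric}
Y.~Su and Y.~Liu, ``Geometric capacity of transformers: A tropical geometry perspective,'' arXiv:2604.14727, 2026.

\bibitem{weibel2012maximal}
C.~Weibel, ``Maximal f-vectors of Minkowski sums of large numbers of polytopes,'' \emph{Discrete Comput. Geom.}, vol.~47, 2012.

\bibitem{telgarsky2016benefits}
M.~Telgarsky, ``Benefits of depth in neural networks,'' in \emph{Conference on Learning Theory}, 2016.

\bibitem{gu2026expressive}
L.~Gu, L.~Yang, and F.~Zhou, ``On the expressive power of transformers for maxout networks and continuous piecewise linear functions,'' arXiv:2603.03084, 2026.

\bibitem{yang2026tight}
C.~Yang, N.~Srebro, and Z.~Li, ``Tight sample complexity of transformers,'' arXiv:2606.09731, 2026.

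\bibitem{bartlett1998almost}
P.~L. Bartlett, V.~Maiorov, and R.~Meir, ``Almost linear VC-dimension bounds for piecewise polynomial networks,'' \emph{Neural Computation}, vol.~10, 1998.

\bibitem{gritzmann1993minkowski}
P.~Gritzmann and B.~Sturmfels, ``Minkowski addition of polytopes: Computational complexity and applications to Gr\"obner bases,'' \emph{SIAM J. Discrete Math.}, vol.~6, 1993.

\bibitem{montufar2022sharp}
G.~Mont\'ufar, Y.~Ren, and L.~Zhang, ``Sharp bounds for the number of regions of maxout networks and vertices of Minkowski sums,'' \emph{SIAM J. Appl. Algebra Geom.}, vol.~6, 2022.

\bibitem{adiprasito2016relative}
K.~A. Adiprasito and R.~Sanyal, ``Relative Stanley--Reisner theory and upper bound theorems for Minkowski sums,'' \emph{Publ. Math. IH\'ES}, vol.~124, 2016.

\bibitem{amenta1994helly}
N.~Amenta, ``Helly-type theorems and generalized linear programming,'' \emph{Discrete Comput. Geom.}, vol.~12, 1994.

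\bibitem{matousek2002lectures}
J.~Matou\v{s}ek, \emph{Lectures on Discrete Geometry}. Springer, 2002.

\bibitem{radon1921mengen}
J.~Radon, ``Mengen konvexer K\"orper, die einen gemeinsamen Punkt enthalten,'' \emph{Math. Ann.}, vol.~83, 1921.

\bibitem{kalai1984intersection}
G.~Kalai, ``Intersection patterns of convex sets,'' \emph{Israel J. Math.}, vol.~48, 1984.

\bibitem{eckhoff1985upper}
J.~Eckhoff, ``An upper-bound theorem for families of convex sets,'' \emph{Geom. Dedicata}, vol.~19, 1985.

\bibitem{bulavka2020optimal}
D.~Bulavka, A.~Goodarzi, and M.~Tancer, ``Optimal bounds for the colorful fractional Helly theorem,'' arXiv:2010.15765, 2020.

\end{thebibliography}

\appendices

\section{Summary of Notation and Proof Ingredients}
\label{app:notation}

\xref{Table}{tab:notation} lists the recurring symbols, and \xref{Table}{tab:comparison} shows what replaces each step of the original proof.

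\begin{table}[htbp]
\centering
\small
\caption{Notation}
\label{tab:notation}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$N,\ H,\ L$ & Sequence length, heads per block, number of blocks\\
$d,\ \dff$ & Embedding dimension, FFN width\\
$\rho,\ R$ & $\min\{H,d-1\}$ and $2\binom H\rho N^\rho$\\
$s_{h,j},\ J_h,\ C_{h,J}$ & Scores, winner set, and routing cones of head $h$\\
$\mathcal N(\Phi)$ & Number of linear regions of $\Phi$\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[htbp]
\centering
\small
\caption{Ingredients of the Two Proofs}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{p{0.19\linewidth}p{0.42\linewidth}p{0.29\linewidth}}
\toprule
\textbf{Step} & \textbf{Su and Liu \cite{su2026geometric}} & \textbf{This paper}\\
\midrule
One attention layer & Newton polytopes, normal fans, thickening by a simplex, Weibel's theorem & Nearest points and one affine dependence\\
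One FFN & Zaslavsky's bound & Two sides per ReLU unit\\
Persistent ties & Excluded by assumption & Included in the count\\
Realizing histories & Boxes, FFN expansion, inverse branches & One point per history\\
Separating regions & Non-cancellation estimate for intercepts & Distinct translations\\
\bottomrule
\end{tabular}
\end{table}

\section{Proof of Lemma \ref{lem:tests}}
\label{app:tests}

\begin{proof}
For an affine map $A$, let $U_A$ be the interior of $\{x:\Phi(x)=A(x)\}$. An affine map is determined by its values on any nonempty open set. Hence the sets $U_A$ are pairwise disjoint, and the linear regions are exactly their connected components. This gives (b). In (a), each region meets one of the $M$ convex sets by density, and then contains it by maximality. The regions are disjoint, so there are at most $M$ of them.
\end{proof}

\section{Proof of Theorem \ref{thm:cones}}
\label{app:cones}

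A nonempty compact convex set has exactly one point of least Euclidean norm, since the midpoint of two such points would have smaller norm. We call it the \textit{nearest point} of the set.

\begin{lemma}[Few Sets Determine the Nearest Point]
\label{lem:nearest}
Let $K_1,\dots,K_H$ be compact convex subsets of an affine hyperplane in $\R^d$, with a common point. For nonempty $S\subseteq[H]$, let $p_S$ be the nearest point of $\bigcap_{h\in S}K_h$. Then $p_S=p_{[H]}$ for some $S$ with $|S|=\rho$.
\end{lemma}

\begin{proof}
We start from $S=[H]$ and delete indices one at a time. It suffices to show that whenever $|S|\geq d$, some $h\in S$ satisfies $p_{S\setminus\{h\}}=p_S$.

Suppose not. Put $y_0:=p_S$ and $y_h:=p_{S\setminus\{h\}}$ for $h\in S$. Deleting an index enlarges the intersection, so uniqueness of nearest points gives $\|y_h\|<\|y_0\|$ for $h\in S$. With the open ball $K_0:=\{y:\|y\|<\|y_0\|\}$, we thus have
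\begin{equation}
\label{eq:membership}
    y_i\in K_h\qquad\text{for all distinct } i,h\in S\cup\{0\}.
\end{equation}
There are at least $d+1$ points $y_i$, and they lie in an affine space of dimension $d-1$. So there are reals $c_i$, not all zero, with $\sum_ic_i=0$ and $\sum_ic_iy_i=0$. Scale them so that the positive ones sum to $1$. Then
\begin{equation*}
    y:=\sum_{c_i>0}c_iy_i=\sum_{c_i<0}(-c_i)y_i
\end{equation*}
is a convex combination in two ways. For each $h\in S\cup\{0\}$, one of the two omits the index $h$, so $y\in K_h$ by \eqref{eq:membership}. Thus $y\in\bigcap_{h\in S}K_h$ and $\|y\|<\|p_S\|$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cones}]
For each tuple to be counted, choose a nonzero common vector, its \textit{witness}. Choose a linear functional $\lambda$ that vanishes at none of these finitely many witnesses. After changing its sign if necessary, $\lambda$ is positive at the witnesses of at least half of the tuples. Keep only those tuples, and rescale their witnesses into the hyperplane $\{\lambda=1\}$.

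For each cone $C$ in the families, let $\widehat C$ be the convex hull of the kept witnesses that lie in $C$. It is a compact convex subset of $C\cap\{\lambda=1\}$.

Let $(C_1,\dots,C_H)$ be a kept tuple. The set $\bigcap_{h}\widehat C_h$ contains its witness, so it has a nearest point $p$. By \xref{Lemma}{lem:nearest}, $p$ is also the nearest point of $\bigcap_{h\in S}\widehat C_h$ for some $S$ of size $\rho$. Give the tuple the label
\begin{equation*}
    \bigl(S,\ (C_h)_{h\in S}\bigr).
\end{equation*}
The label determines $p$. In turn, $p$ determines the whole tuple, because for every $h\in[H]$ the cone $C_h$ is the only member of $\mathcal C_h$ containing $p$. There are at most $\binom H\rho N^\rho$ labels, hence at most that many kept tuples, and at most twice as many tuples in all.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

\begin{proof}
To \textit{split} an open convex set $Q$ will mean to give finitely many nonempty open convex subsets, called pieces, whose union is dense in $Q$. Suppose that the input of a block, as a function of the network input $x$, agrees on $Q$ with an affine map $A$. We split $Q$ into at most $2^{\dff}R$ pieces on which the output of the block is affine.

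\textit{Attention.} We first split $Q$ into at most $R$ pieces on which all winner sets are constant. If $A\equiv0$, then $Q$ itself will do. Otherwise, for each head $h$, call $i,j\in[N]$ equivalent if the affine functions $s_{h,i}\circ A$ and $s_{h,j}\circ A$ are identical. Let $\mathcal C_h$ consist of the cones $C_{h,J}$ of \eqref{eq:cone} for which $J$ is an equivalence class. There are at most $N$ of them.

For such a cone, $A^{-1}(C_{h,J})$ is open and convex, because the defining equalities hold identically and only strict inequalities remain. Moreover, inequivalent indices tie only on finitely many hyperplanes, and off these hyperplanes each $J_h(A(x))$ is an equivalence class. Hence the nonempty sets
\begin{equation*}
    Q\cap A^{-1}(C_1\cap\dots\cap C_H),\qquad C_h\in\mathcal C_h,
\end{equation*}
split $Q$. Each is open, so it contains a point $x$ with $A(x)\neq0$. By \xref{Theorem}{thm:cones}, there are at most $R$ of them.

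\textit{FFN.} On each piece the attention output is constant, so the $\dff$ ReLU preactivations are affine in $x$. Cutting along the zero sets of the nonconstant ones splits the piece into at most $2^{\dff}$ pieces, on each of which the block output is affine.

Start with $Q=\R^d$ and apply this step to every piece, for each of the $L$ blocks in turn. This splits $\R^d$ into at most $(2^{\dff}R)^L$ pieces on which $\Phi$ is affine. \xref{Lemma}{lem:tests}(a) gives the bound.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

\begin{proof}
Put $b:=2N+1$, and number the heads so that the first $\rho$ have query--key dimension at least two. In block $\ell$, for $h\in[\rho]$ and $j\in[N]$, set
\begin{equation*}
    zW_Q^{(h)}=(b^{\ell}z_h,\ z_d),\qquad k_{h,j}=(2j,\,-j^2),\qquad v_{h,j}=j,\qquad W_O^{(h)}=-b^{-\ell}e_h,
\end{equation*}
padded with zeros if the head has more dimensions. All other heads and all FFNs have zero parameters. Thus head $h$ subtracts $jb^{-\ell}$ from coordinate $h$ when $j$ is its only winner.

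Fix an array of digits $(j_{\ell,h})\in[N]^{L\times\rho}$, and define
\begin{equation*}
    x^{(\ell)}:=e_d+\sum_{r=\ell+1}^{L}\sum_{h=1}^{\rho}j_{r,h}\,b^{-r}e_h,\qquad 0\leq\ell\leq L.
\end{equation*}
Since $\rho<d$, each of these points has last coordinate $1$. At $z=x^{(\ell-1)}$, head $h\in[\rho]$ of block $\ell$ therefore gives key $j$ the score $t^2-(t-j)^2$, where $t:=b^\ell z_h$ satisfies
\begin{equation*}
    0\leq t-j_{\ell,h}=\sum_{r=\ell+1}^{L}j_{r,h}\,b^{\ell-r}<\frac N{b-1}=\frac12.
\end{equation*}
So $j_{\ell,h}$ is the only winner. The scores are continuous, so this remains true on a neighborhood of $x^{(\ell-1)}$ in $\R^d$. There, block $\ell$ is the translation that takes $x^{(\ell-1)}$ to $x^{(\ell)}$. Composing the blocks and using $x^{(L)}=e_d$, we obtain
\begin{equation*}
    \Phi(x)=x-x^{(0)}+e_d\qquad\text{for all $x$ near $x^{(0)}$.}
\end{equation*}
Different arrays give different points $x^{(0)}$, since the array is the list of winners on that input. We have found $N^{\rho L}$ distinct translations, so \xref{Lemma}{lem:tests}(b) gives $\mathcal N(\Phi)\geq N^{\rho L}$.

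Finally, every sublayer adds one of finitely many vectors to its input. Any hidden state that is affine in $x$ on a nonempty open set is therefore a translation there. A translation pulls nonzero affine functionals back to nonzero ones, so the network is noncollapsing.
\end{proof}

\begin{remark}[Identical Blocks]
The network built in \cite{su2026geometric} repeats a single block, although the theorem does not require this. Under the hypothesis $\dff\geq2\rho$ made there, ours can do the same. Let $D$ multiply the first $\rho$ coordinates by $b$. A residual FFN of width $2\rho$ computes $D$, because $bu_h=u_h+(b-1)(\relu(u_h)-\relu(-u_h))$. Hence $D\circ\mathcal B_1$ is a block. Since $\mathcal B_\ell=D^{1-\ell}\circ\mathcal B_1\circ D^{\ell-1}$, its $L$-fold iterate is $D^L\circ\Phi$, which has the same linear regions as $\Phi$.
\end{remark}

\end{document}
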